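# A short convergence proof for direct search with random perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the convergence theorem of Price, Reale and Robertson for direct search with random perturbations. Their method samples uniformly from a cube centred on the best known point, with the size of the cube kept between positive bounds. With probability 1, a cluster point of these centres is a local minimizer provided it attains the limiting function value and, near it, the function is continuous on a domain which is the closure of its interior. The proof sums one inequality, which bounds an integral of the available descent by the expected decrease in one iteration. It needs no Borel–Cantelli lemma, no countable family of target sets, and no bound on the iterates.

## Contents

1. Introduction
2. The algorithm
3. Convergence
4. Discussion and conclusion

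References

## 1 Introduction

Consider the task of finding a local solution of

$$\min f(x) \quad \text{over } x \in R^n, \tag{1}$$

using only values of $f : R^n \to R \cup \{+\infty\}$. Write $\Omega = \{x : f(x) < +\infty\}$. Price, Reale and Robertson [7] treat (1) by alternating random perturbations of the best known point with short local searches. Their main result [7, Theorem 1] gives local minimizers almost surely, assuming local continuity of $f$ and a regularity condition on $\Omega$, but no Lipschitz condition.

Their proof is a hitting argument, of the kind used for random search by Solis and Wets [8]. It supposes that a cluster point $x^*$ is not a local minimizer, uses two auxiliary sequences to construct a ball of lower points, and bounds below the chance of sampling that ball. It then concludes that the ball is hit almost surely.

Two further steps are implicit in that conclusion. The trials are dependent, so a conditional Borel–Cantelli lemma, or an equivalent argument, is required. Also, the ball depends on $x^*$, and hence on samples not yet drawn, so the bound must first be applied to a countable family of balls fixed in advance. Greenstein and Hallak [5, Lemma 4.2] carry out both steps for a related method, on the way to proving directional stationarity. Audet, Bouchet and Bourdin [1] deduce local optimality from density of the trial points near $x^*$, and add a covering step to direct search to secure that density. Each of these proofs must show that trial points reach prescribed places.

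In this article that task is removed. The descent available near each iterate is measured by an integral, and the expected sum of these integrals is finite by telescoping. The integrals therefore tend to zero almost surely, and the rest of the proof is deterministic.

The ingredients have earlier sources. Summing an expected descent inequality is standard for smooth functions, where the gradient measures the available descent; Bergou, Gorbunov and Richtárik [3] analyse a random direct search in this way. Glasmachers [4] bounds the expected decrease of a monotone transform of a measurable objective. The integral used here is a version of the expected improvement of Bayesian optimization [6]. In that setting Bect, Bachoc and Ginsbourger [2] prove consistency by showing that an expected gain tends to zero. The contribution of this article is to use such an integral in place of the hitting argument.

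Section 2 records the two properties of the algorithm which are needed, and Section 3 proves the theorem. Section 4 discusses the proof and the scope of the theorem.

## 2 The algorithm

Let $B(x,r)$ be the open ball of radius $r$ about $x$ in the infinity norm, and let $\bar B(x,r)$ be its closure. Constants $0 < H_{\text{lwr}} \le H_{\text{upr}} < \infty$ are given. Algorithm 1 summarizes the method of [7]. The details of its local search play no part in the proof.

---

**Algorithm 1**

- **I** Pick $x^{(1)} \in \Omega$ and put $k = 1$.
- **II** Select $h_{\text{meso}}^{(k)}$ between $H_{\text{lwr}}$ and $H_{\text{upr}}$.
- **III** Draw a batch of points uniformly from $\bar B(x^{(k)}, h_{\text{meso}}^{(k)})$. Evaluate $f$ at these points and at their reflections through $x^{(k)}$. Draw further batches until a finite value appears.
- **IV** Run the local search from the best point of step III, and let $x^{(k+1)}$ be the best point evaluated so far.
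- **V** Increase $k$ by one and return to step II, unless a stopping test is met.

---

The *iterates* are the points $x^{(k)}$ about which step III samples. In [7] the counter $k$ also advances inside the local search, but the proof there applies step III at the iterates approaching $x^*$, and so concerns cluster points of these centres. Section 4 shows that the theorem must be read in this way.

Let $y^{(k)}$ be the first point drawn in step III of iteration $k$. Step IV gives

$$f(x^{(k+1)}) \le \min\{ f(x^{(k)}),\, f(y^{(k)}) \}. \tag{2}$$

Conditional on everything before it is drawn, $y^{(k)}$ is uniform on the cube in step III. Its conditional density $p_k$ therefore satisfies

$$p_k(y) \ge c \quad \text{for all } y \in B(x^{(k)}, H_{\text{lwr}}), \tag{3}$$

where $c = (2H_{\text{upr}})^{-n}$. As usual, the points generated and their function values are taken to be random variables.

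Only runs with infinitely many iterates have cluster points. A run which stops, or never finishes an iteration, is extended by taking $x^{(k+1)}$ to be the lower of $x^{(k)}$ and $y^{(k)}$ from then on, with fresh uniform draws from $\bar B(x^{(k)}, H_{\text{lwr}})$ as needed. This alters no other run, and makes (2) and (3) hold for all $k$.

## 3 Convergence

The following is Theorem 1 of [7], without its assumption that the iterates are bounded.

**Theorem 1** *With probability 1, every cluster point $x^*$ of the iterates of Algorithm 1 which satisfies the following two conditions is a local minimizer of $f$:*

- *(a) $f(x^*) = \liminf_{k\to\infty} f(x^{(k)})$;*
- *(b) for some $\epsilon > 0$, the set $S = \Omega \cap \bar B(x^*,\epsilon)$ is the closure of its interior $S^\circ$, and the restriction of $f$ to $S$ is continuous.*

**Proof:** Put $F = \arctan f$, with $\arctan(+\infty) = \pi/2$, and write $t_+ = \max\{t,0\}$. Let $G$ be the union of all open sets on which $f$ is finite and continuous. Define

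$$D_k = \int_{G \cap B(x^{(k)},\, H_{\text{lwr}})} \big(F(x^{(k)}) - F(y)\big)_+ \, dy .$$

Applying (2) and then (3) gives

$$E\Big[F(x^{(k)}) - F(x^{(k+1)})\Big] \;\ge\; E\Big[\big(F(x^{(k)}) - F(y^{(k)})\big)_+\Big] \;\ge\; c\,E[D_k]. \tag{4}$$

The left side telescopes and $|F| \le \pi/2$, so $E\big[\sum_k D_k\big] \le \pi/c$. Hence $D_k \to 0$ with probability 1.

Fix any run with $D_k \to 0$, and any cluster point $x^*$ satisfying (a) and (b). By (2) and (a), $F(x^{(k)}) \ge F(x^*)$ for all $k$, and by (b), $S^\circ \subseteq G$. The ball $U = B(x^*, H_{\text{lwr}}/2)$ contains $x^{(k)}$ for infinitely many $k$. For these $k$ we have $U \subseteq B(x^{(k)}, H_{\text{lwr}})$, and so

$$D_k \;\ge\; \int_{U \cap S^\circ} \big(F(x^*) - F(y)\big)_+ \, dy . \tag{5}$$

The right side does not depend on $k$, so it is zero. Its integrand is continuous and non-negative on an open set, whence $f \ge f(x^*)$ on $U \cap S^\circ$. By (b) this set is dense in $U \cap S$, and the inequality extends to $U \cap S$ by continuity. At all other points of $U \cap \bar B(x^*,\epsilon)$ we have $f = +\infty$. Thus $x^*$ is a local minimizer. ♠

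## 4 Discussion and conclusion

The event $D_k \to 0$ is defined without reference to $x^*$. It therefore serves for all cluster points at once, and the dependence of $x^*$ and $\epsilon$ on the run causes no difficulty. Dependence between iterations causes none either, because expectations of non-negative quantities can always be added. This is why the two implicit steps of the hitting argument have no counterpart here.

The arctangent makes a lower bound on $f$ unnecessary. The set $G$ makes the integrand of $D_k$ a Borel function, whatever $f$ does away from $x^*$. If $f$ is finite, continuous and bounded, both can be dropped by taking $F = f$ and $G = R^n$.

Summing (4) over the first $N$ iterations also gives the finite time bound

$$E\Big[\min_{k \le N} D_k\Big] \le \frac{\pi\,(2H_{\text{upr}})^n}{N}.$$

It remains to consider cluster points of the points visited inside the local searches. Inequality (5) needs only some open ball $U$ about $x^*$ which lies in $B(x^{(k)}, H_{\text{lwr}})$ infinitely often. The proof therefore covers every point $x^*$ which satisfies (a), (b) and

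$$\liminf_{k\to\infty} \|x^{(k)} - x^*\|_\infty < H_{\text{lwr}}. \tag{6}$$

The following example shows that the conclusion can fail at a cluster point of the local searches which violates (6).

Take $n = 2$ and $H_{\text{lwr}} = H_{\text{upr}} = 1$. Use the local search of [7], with its frame size initially at the lower limit $h_{\min} = 10^{-10}$. Let $x^* = (1,0)$, $Q = \bar B(x^*, h_{\min}/3)$ and $\Omega = \{0\} \cup Q$. Put $f(0) = 0$ and $f(x) = 1 - x_1$ on $Q$, and start at the origin.

Almost surely step III returns a point of $Q$ with $x_1 < 1$, where $f > 0$. The Euclidean diameter of $Q$ is less than $h_{\min}$, so all four surrounding frame points lie outside $\Omega$. The gradient estimate is then zero, the local search does not move, and the frame size is unchanged. Hence the origin remains the best known point for ever.

The starting points of the local searches are thus independent and identically distributed, and each neighbourhood of $x^*$ receives one with positive probability. So $x^*$ is almost surely a cluster point of this bounded sequence. It satisfies (a) and (b), yet is not a local minimizer. The theorem of [7] must therefore refer to the points about which step III samples, as its original proof presumes.

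In conclusion, the convergence theorem of [7] follows from properties (2) and (3) by summing the single inequality (4). The same proof applies to any method which has those two properties for some constant $c > 0$.
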